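\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ld}{\lambda^\dag}

\title{\LARGE \bf Computational Limits of Social Shaping for Linear-Quadratic Multi-Agent Systems with Scalar Preference Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social shaping limits the preferences of agents in a resource market so that the competitive price stays below an affordability threshold. We determine the complexity of choosing this limit for finite-horizon linear-quadratic agents with known dynamics, specified input weights, and state weights $q_i\mathbf I$. First, we give a closed-form admissible limit $\delta_0$ on the $q_i$. Then, with the horizon and dimensions part of the input, we prove that it is strongly NP-hard to distinguish systems in which $5\delta_0$ is already inadmissible from systems that need no limit at all. Thus, unless $\mathrm P=\mathrm{NP}$, every efficient method is in the worst case nearly as conservative as the formula. For binary-coded data, the largest admissible limit is NP-hard to approximate within an almost exponential factor, even for scalar agents with identical stable dynamics over three steps. Finally, we find the largest limit in a given search range, up to an additive price tolerance, in time $\Gamma^{O(N)}$ times a polynomial. Here $N$ is the horizon and $\Gamma$ bounds the magnitude and conditioning of the data and the inverse tolerance. The order of this exponent is optimal under the Exponential Time Hypothesis.
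\end{abstract}

\section{INTRODUCTION}
Markets allow a multi-agent system (MAS), such as a microgrid, to share a scarce resource without central control of its members. Under convexity assumptions, a competitive equilibrium exists and maximizes social welfare \cite{chen}. Efficiency, however, places no bound on the price, which is driven by preferences that the agents choose for themselves.

Social shaping addresses this difficulty by announcing a range of preferences within which every equilibrium is affordable. It was developed for static markets in \cite{chen,transactive}, and for agents with linear dynamics by Salehi, Chen, Petersen, Ratnam, and Shi \cite{source}; see also \cite{journal}. An alternative is to make a minimal adjustment to a given market until its price is acceptable \cite{shomal}.

Two kinds of solution are offered in \cite{source,journal} for quadratic utilities. The first is a closed-form limit on the state weights, which is easy to evaluate but conservative. The second is a bisection search for the largest admissible limit. In the example of \cite{source}, they give $0.001$ and $0.202$, respectively. Each bisection step needs the highest equilibrium price over a whole box of preferences, and no method for this maximization is given in \cite{source}. This leaves the question of whether a coordinator who knows the dynamics can efficiently remove the conservatism.

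The closest complexity results that we know concern other models. The real structured singular value is hard to compute \cite{braatz} and to approximate \cite{fu}, and bounds on the lower-level multipliers of a bilevel linear program are hard to verify \cite{kleinert}. In some Fisher markets even one equilibrium is hard to approximate \cite{deligkas}, whereas here each equilibrium solves a convex program. On the positive side, worst-case properties of the linear quadratic regulator (LQR) over \emph{all} plants with given norm bounds can be computed by semidefinite programming \cite{couthures}. Our question concerns a \emph{given} collection of plants.

In this paper, we answer the question in the setting of \cite[Section V]{source}, where agent $i$ chooses a state weight $q_i\mathbf I$ and its input weight is specified.
\begin{itemize}
\item We give a closed-form admissible limit $\delta_0$, and prove that it is strongly NP-hard to tell whether $5\delta_0$ is inadmissible or every limit is admissible. With a larger constant in place of $5$, hardness persists when the safe systems have wide margins in price and supply. The horizon and dimensions grow in this reduction. The statement is modeled on approximation resistance in constraint satisfaction \cite{hastad}.

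\item For binary-coded data of length $\ell$ and any fixed $\xi\in(0,1)$, the largest admissible limit is NP-hard to approximate within $2^{\ell^{1-\xi}}$, even for scalar agents with identical stable dynamics and three time steps.

\item For each fixed horizon $N$, we give a pseudo-polynomial algorithm that solves the problem on a given search range up to an additive price tolerance. Its exponent is $O(N)$, and $o(N)$ is impossible under the Exponential Time Hypothesis (ETH).
\end{itemize}

Section \ref{sec:form} states the problem, and Section \ref{sec:explicit} derives $\delta_0$. Section \ref{sec:hard} proves the main theorem, and Section \ref{sec:scalar} treats scalar agents. Section \ref{sec:alg} contains the algorithm and its lower bound. An example and conclusions follow in Sections \ref{sec:example} and \ref{sec:concl}.

\textit{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The identity matrix is $\mathbf I$. In computational statements, the data are rational and $\ell$ is their binary length. \emph{Strongly} NP-hard means NP-hard with numerators and denominators written in unary.

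\section{Problem Formulation}\label{sec:form}
This section recalls the model of \cite{source} and the equilibrium conditions used in the proofs.

\subsection{The Dynamic Multi-agent Model}
Each agent $i\in\mathcal V=\{1,\dots,n\}$ has a state in $\mathbb R^d$ and an input in $\mathbb R^m$, with
\[
\bx_i(t+1)=\mathbf A_i\bx_i(t)+\mathbf B_i\bu_i(t)
\]
for $t\in\mathcal T=\{0,\dots,N-1\}$. The given initial states are stacked in $\bx(0)$. At step $t$, the agent has a supply $a_i(t)\ge0$, consumes $\bu_i^\top(t)\mathbf H_i\bu_i(t)$, and sells an amount
\[
e_i(t)\le a_i(t)-\bu_i^\top(t)\mathbf H_i\bu_i(t)
\]
at the price $\lambda_t$. The total supply is $C(t)=\sum_i a_i(t)>0$. The following assumption holds throughout.

\begin{assumption}
The matrices $\mathbf R_i$ and $\mathbf H_i$ are given, symmetric, and positive definite. Agent $i$ chooses a weight $q_i>0$, and its payoff is
\[
-q_i\sum_{t=0}^N\|\bx_i(t)\|^2+\sum_{t\in\mathcal T}\big(\lambda_te_i(t)-\bu_i^\top(t)\mathbf R_i\bu_i(t)\big).
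\]
\end{assumption}

Let $\alpha=\max_i\|\mathbf A_i\|$ and $\beta=\max_i\|\mathbf B_i\|$, and let $\rho$ be the smallest eigenvalue of any $\mathbf H_i$. We take $\alpha,\beta,\|\bx(0)\|>0$, since otherwise there is no demand.

\subsection{Competitive Equilibrium}
At a competitive equilibrium, every agent maximizes its payoff at the given prices, and $\sum_ie_i(t)=0$ for all $t$. A negative price makes the payoff unbounded. For $\bl\ge0$, agent $i$ uses the unique minimizer of the LQR cost
\begin{equation}\label{eq:lqr}
q_i\sum_{t=0}^N\|\bx_i(t)\|^2+\sum_{t\in\mathcal T}\bu_i^\top(t)(\mathbf R_i+\lambda_t\mathbf H_i)\bu_i(t).
\end{equation}
Let $D_t(\bl,\bq)=\sum_i\bu_i^\top(t)\mathbf H_i\bu_i(t)$ be the resulting demand. An agent sells its whole surplus at a positive price, and may sell less at a zero price. Hence $\bl\ge0$ is an equilibrium price exactly when, for all $t$,
\begin{equation}\label{eq:clear}
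D_t(\bl,\bq)\le C(t),\quad\text{with equality if }\lambda_t>0.
\end{equation}

Let $\mathbf P_{i,t}$ be the cost-to-go matrix of \eqref{eq:lqr}, and put $\bp_i(t)=\mathbf P_{i,t}\bx_i(t)$. The LQR optimality conditions are $\bp_i(N)=q_i\bx_i(N)$ and
\begin{equation}\label{eq:kkt}
\begin{gathered}
\bp_i(t)=q_i\bx_i(t)+\mathbf A_i^\top\bp_i(t+1),\\
(\mathbf R_i+\lambda_t\mathbf H_i)\bu_i(t)=-\mathbf B_i^\top\bp_i(t+1).
\end{gathered}
\end{equation}
Together, \eqref{eq:clear} and \eqref{eq:kkt} are the optimality conditions for maximizing total utility subject to the supply constraints. That problem is strictly concave in the inputs, and zero input is strictly feasible. So an equilibrium exists and its inputs are unique. Its price $\bl^\ast(\bq)$ is also unique, because $\lambda_t^\ast$ is zero if all $\bu_i(t)$ vanish and is determined by \eqref{eq:kkt} otherwise.

If $\lambda_t^\ast>0$, multiply the second line of \eqref{eq:kkt} by $\bu_i^\top(t)$ and sum over $i$. Since $\sum_i\|\bu_i(t)\|^2\le C(t)/\rho$, the Cauchy--Schwarz inequality gives
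\begin{equation}\label{eq:price}
(\lambda_t^\ast)^2\rho\,C(t)\le\sum_{i}\|\mathbf B_i^\top\bp_i(t+1)\|^2.
\end{equation}
This also holds when $\lambda_t^\ast=0$.

\subsection{Social Shaping Problem}
Fix a price threshold $\ld>0$, and let
\[
\bar\lambda^\ast(\delta)=\sup_{\bq\in(0,\delta]^n}\ \max_{t\in\mathcal T}\lambda_t^\ast(\bq).
\]

\begin{definition}
A limit $\delta>0$ is \emph{admissible} if $\bar\lambda^\ast(\delta)\le\ld$. The supremum of the admissible limits is denoted by $\delta^\ast$.
\end{definition}

The social shaping problem is to find $\delta^\ast$, or an admissible limit close to it. The case $\delta^\ast=\infty$ means that no shaping is needed.

\section{Explicit Social Shaping}\label{sec:explicit}
This section derives the benchmark for our lower bounds by refining the dynamic programming argument of \cite[Theorem 3]{source}.

\begin{theorem}\label{thm:explicit}
For all $\bq\in(0,\delta]^n$ and $k\in\mathcal T$,
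\begin{equation}\label{eq:explicit}
\lambda_k^\ast(\bq)\le\delta L_k,\quad L_k:=\frac{\beta\|\bx(0)\|}{\sqrt{\rho C(k)}}\sum_{t=k+1}^N\alpha^{2t-k-1}.
\end{equation}
Hence $\delta_0:=\ld/\max_kL_k$ is admissible, whatever the matrices $\mathbf R_i$ are.
\end{theorem}

\begin{proof}
Fix an agent $i$. Put $\sigma_t=\sum_{s=t}^N\alpha^{2s}$ and $V_t=\bx_i^\top(t)\mathbf P_{i,t}\bx_i(t)$. Comparison with zero input gives $\|\mathbf P_{i,t}\|\le q_i\alpha^{-2t}\sigma_t$. Therefore
\[
V_{t+1}\le V_t-q_i\|\bx_i(t)\|^2\le\Big(1-\frac{\alpha^{2t}}{\sigma_t}\Big)V_t=\frac{\sigma_{t+1}}{\sigma_t}V_t.
\]
It follows that $V_t\le q_i\sigma_t\|\bx_i(0)\|^2$, and so
\[
\|\bp_i(t)\|\le\sqrt{\|\mathbf P_{i,t}\|V_t}\le\delta\alpha^{-t}\sigma_t\|\bx_i(0)\|.
\]
Insert this bound on $\bp_i(k+1)$ into \eqref{eq:price}.
\end{proof}

The limit $\delta_0$ is at least as large as those of \cite[Theorems 2 and 3]{source}, which on the other hand allow general matrix state weights.

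\section{Hardness of Social Shaping}\label{sec:hard}
This section proves the main theorem. The reduction uses a storage agent that wants to drive its state to zero before a shortage at the last step. It can almost do so at any intermediate step whose price is zero. The other agents can keep all these prices positive when their weights encode a satisfying assignment.

\subsection{Channels}
A \emph{channel} is a scalar system $z_{t+1}=z_t-b_tv_t$ with $z_0\ge0$, gains $b_t\in[0,1]$, input weights $r_t>0$, and consumption $v_t^2$.

A channel has a time-invariant realization. Take the standard bases $\mathbf f_0,\dots,\mathbf f_N$ of $\mathbb R^{N+1}$ and $\mathbf g_0,\dots,\mathbf g_{N-1}$ of $\mathbb R^N$, and set
\begin{gather*}
\mathbf A\mathbf f_k=\mathbf f_{k+1},\quad\mathbf B\mathbf g_k=b_k\mathbf f_{k+1}\quad(k<N),\quad\mathbf A\mathbf f_N=0,\\
\mathbf R=\mathrm{diag}(r_k),\quad\mathbf H=\mathbf I,
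\end{gather*}
with initial state $z_0\mathbf f_0$. Group coordinate $k$ of the state and input at time $t$ according to the value of $k-t$. The dynamics and the cost \eqref{eq:lqr} separate over these groups, and only the group $k=t$ has a nonzero initial condition. Thus the optimal state and input are $z_t\mathbf f_t$ and $-v_t\mathbf g_t$.

Our agents are direct sums of channels, so all channels of one agent share its weight $q$. Adding channels with $z_0=0$ gives all agents the same dimensions.

With $\omega_t=r_t+\lambda_t$, $P_N=q$, and $p_t=P_tz_t$, the scalar LQR solution is
\begin{equation}\label{eq:channel}
\begin{gathered}
P_t=q+\frac{\omega_tP_{t+1}}{\omega_t+b_t^2P_{t+1}},\quad z_{t+1}=\frac{\omega_tz_t}{\omega_t+b_t^2P_{t+1}},\\
v_t=\frac{b_tP_{t+1}z_t}{\omega_t+b_t^2P_{t+1}}=\frac{b_tp_{t+1}}{\omega_t},\quad p_t=qz_t+p_{t+1}.
\end{gathered}
\end{equation}
In particular, $q\le P_t\le q(N-t+1)$. The sequences $z_t$ and $p_t$ are nonincreasing, and they are positive if $z_0>0$. Since $b_tv_t\le z_0$, a zero price bounds all later costates independently of $q$:
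\begin{equation}\label{eq:cap}
\lambda_t=0,\ b_t>0\ \Longrightarrow\ p_s\le r_tz_0/b_t^2\quad(s>t).
\end{equation}

\subsection{The Construction}
Let $J,W\ge2$ be integers. A \emph{threshold formula} has $J$ constraints on Boolean variables. Constraint $j$ consists of a list of at most $W$ literals, with repetitions allowed, and an integer $T_j\in[1,W]$. It is satisfied if at least $T_j$ entries of the list are true.

Given such a formula and an integer $K\ge1$, put
\begin{gather*}
N=3J,\quad t_j=J+j-1\ \ (1\le j\le J),\quad S=JW,\\
\varepsilon=\frac1{25W},\quad b=\frac{\varepsilon^3}{\lceil\sqrt J\rceil},\quad\zeta=\frac{bJ}{2W^2},\\
\phi=4+\frac2{N-2},\quad\ld=200S^2(K+\zeta^{-2}).
\end{gather*}
Note that $0<t_j<N-2$. Fix $Y\in\{0,S\}$. We describe each channel by its pairs $(b_t,r_t)$, with $(0,1)$ at all steps not listed.
\begin{itemize}
\item Each variable has a \emph{variable agent}, with one channel for each occurrence of the variable. For an occurrence in constraint $j$, the channel has $z_0=1$, the pair $(1,\theta J/\varepsilon)$ at step $0$, and $(1,\varepsilon\theta J)$ at step $t_j$. Here $\theta=1$ for a positive literal and $\theta=\varepsilon^4$ for a negated one.

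\item The \emph{storage agent} has one channel with $z_0=\zeta$. Its pairs are $(1,N)$ at step $0$, $(b,b^2/(8W\ld))$ at every $t_j$, and $(1,1)$ at step $N-1$.

\item The \emph{base agent} has one channel with $z_0=\phi Y$. Its pairs are $(1,N-2)$ at step $0$, $(1,2)$ at step $N-2$, and $(1,1)$ at step $N-1$.
\end{itemize}
The supplies, divided equally among the agents, are
\[
C(t_j)=T_j-\frac12,\qquad C(N-1)=\frac{Y^2+\zeta^2/64}{(\ld)^2},
\]
and $C(t)=25WS^2$ at all other steps.

This MAS has $\alpha=\beta=\rho=1$. Its dimensions, its number of agents, and all numerators and denominators in its data are bounded by a fixed polynomial in $J$, $W$, and $K$.

\begin{lemma}\label{lem:main}
The MAS above has the following properties.
\begin{itemize}
\item[(i)] If $Y=S$, then $\delta_0\ge1/5$. If $Y=0$, then $(10W)^{-6}\le\delta_0\le1$.

\item[(ii)] If the formula is satisfiable, then $\bar\lambda^\ast(1)>\ld$.

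\item[(iii)] Suppose every assignment violates at least $J/W$ constraints. Then, for all $\bq>0$, all prices are at most $\ld$ if $Y=S$, and at most $\ld/K$ if $Y=0$. If $Y=0$ and all $T_j=1$, the latter bound holds under every supply $C'\ge C/W$.

\item[(iv)] Under the hypothesis of (iii) with $Y=0$, the limit $K$ is admissible even after each $\mathbf R_i$ is multiplied by an arbitrary $\varrho_i>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We first collect facts that hold for every $\bq$ and every supply $C'\ge C/W$. Since $\sqrt J\le\lceil\sqrt J\rceil\le2\sqrt J$, $\phi\le9/2$, and $S\ge4$,
\begin{equation}\label{eq:sizes}
\begin{gathered}
\varepsilon^3\sqrt J/(4W^2)\le\zeta\le\sqrt J,\\
\zeta^2\le\|\bx(0)\|^2\le2S+\phi^2Y^2<25S^2.
\end{gathered}
\end{equation}
At a step other than the $t_j$ and $N-1$, all gains are $0$ or $1$. The demand there is at most $\|\bx(0)\|^2<C'(t)$, so the price is zero. This includes steps $0$ and $N-2$.

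For a channel of a variable agent with weight $q$, \eqref{eq:channel} now gives
\begin{equation}\label{eq:literal}
v_{t_j}=\frac{\theta J/\varepsilon}{\theta J/\varepsilon+P_1}\cdot\frac{P_{t_j+1}}{\varepsilon\theta J+\lambda_{t_j}^\ast+P_{t_j+1}}.
\end{equation}
Here $qJ\le qt_j\le P_1\le3qJ$ and $P_{t_j+1}=q(N-t_j)\in[qJ,2qJ]$. In particular,
\begin{equation}\label{eq:band}
v_{t_j}\le\min\Big\{1,\frac\theta{\varepsilon q},\frac{2q}{\varepsilon\theta}\Big\}.
\end{equation}

For the base agent with weight $q$, \eqref{eq:channel} gives
\begin{gather*}
p_{N-1}=q(z_{N-1}+z_N),\quad z_1=z_{N-1}+p_{N-1}/2,\\
p_1=(N-2)qz_1+p_{N-1},\quad z_0=z_1+p_1/(N-2).
\end{gather*}
Put $F(q)=(1+q)^2+2q/(N-2)$. As $z_N\le z_{N-1}$, these equations imply $F(q)z_N\le\phi Y\le F(q)z_{N-1}$. Moreover, $F(q)\ge\phi q$ and $F(1)=\phi$. So the base agent satisfies
\begin{equation}\label{eq:base}
p_N\le Y\ \text{ for all }q,\qquad z_{N-1}\ge Y\ \text{ for }q=1.
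\end{equation}

\emph{(i)} For $k<N-1$ we have $C(k)\ge1/2$. Since $N\le3S/2$,
\begin{equation}\label{eq:early}
L_k\le5\sqrt2\,SN\le11S^2\le\ld/K.
\end{equation}
For the last step,
\[
\ld/L_{N-1}=\sqrt{Y^2+\zeta^2/64}\,\big/\,\|\bx(0)\|.
\]
By \eqref{eq:sizes}, this is at least $1/5$ if $Y=S$. If $Y=0$, it is at most $1/8$ and at least
\[
\frac\zeta{8\sqrt{2S}}\ge\frac{\varepsilon^3}{32\sqrt2\,W^{5/2}}\ge(10W)^{-6}.
\]

\emph{(ii)} Fix a satisfying assignment. Give a variable agent the weight $1$ if its variable is true and $\varepsilon^4$ otherwise. Give the other two agents the weight $1$. Every true literal then has $q=\theta$.

Suppose $\lambda_{t_j}^\ast\le\varepsilon^5J$ for some $j$. By \eqref{eq:literal}, each true literal of constraint $j$ has
\[
v_{t_j}\ge\frac1{(1+3\varepsilon)(1+2\varepsilon)}\ge1-5\varepsilon.
\]
The demand is then at least $T_j(1-10\varepsilon)\ge T_j-2/5>C(t_j)$, contrary to \eqref{eq:clear}. Hence $\lambda_{t_j}^\ast>\varepsilon^5J$ for all $j$.

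By \eqref{eq:channel}, the storage agent keeps at least half its state at step $0$. At each $t_j$ it keeps a fraction of at least
\[
1-b^2N/(\varepsilon^5J)\ge1-3\varepsilon/J.
\]
So it has $z_{N-1}\ge\zeta(1-3\varepsilon)/2\ge\zeta/4$. Both the storage and base agents use $v_{N-1}=z_{N-1}/(2+\lambda_{N-1}^\ast)$. Thus \eqref{eq:clear} and \eqref{eq:base} give
\begin{align*}
\Big(\frac{2+\lambda_{N-1}^\ast}{\ld}\Big)^2&\ge\frac{Y^2+\zeta^2/16}{Y^2+\zeta^2/64}\ge1+\frac{3\zeta^2}{65S^2}\\
&>1+\frac8{\ld}\ge\Big(\frac{2+\ld}{\ld}\Big)^2,
\end{align*}
where the strict inequality uses $\ld\ge200S^2/\zeta^2$. Hence $\lambda_{N-1}^\ast>\ld$.

\emph{(iii)} In each case of the statement, the supply $C'$ (possibly $C$ itself) satisfies $C'\ge C/W$ and
\begin{equation}\label{eq:spare}
C'(t_j)\ge T_j-1+\frac1{2W}.
\end{equation}

We first bound the prices at the steps $t_j$. Apply \eqref{eq:cap} at step $0$. Each channel of a variable agent has $p_{t_j+1}\le J/\varepsilon=25S$. The storage agent has $bp_{t_j+1}\le bN\zeta\le N\le25S$. At most $W+1$ channels have a nonzero gain at $t_j$, so \eqref{eq:price} and \eqref{eq:spare} give
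\[
\lambda_{t_j}^\ast\le25S\sqrt{2W(W+1)}\le50WS\le\ld/K.
\]

Next we show that one of these prices is zero. Declare variable $i$ true if $q_i\ge\varepsilon^2$, and false otherwise. By \eqref{eq:band}, a true literal consumes at most $1$ at its step $t_j$, and a false literal at most $4\varepsilon^2$. If constraint $j$ is violated, the variable agents therefore consume at most
\[
T_j-1+4W\varepsilon^2\le T_j-1+\frac1{4W}
\]
at $t_j$. If also $\lambda_{t_j}^\ast>0$, then \eqref{eq:clear} and \eqref{eq:spare} force the storage agent to consume at least $1/(4W)$, so its input is at least $1/(2W)$. Were the price positive at every violated constraint, its final state would satisfy
\[
z_N\le\zeta-\frac JW\cdot\frac b{2W}=0.
\]
This contradicts $z_N>0$. Hence some $\lambda_{t_j}^\ast$ is zero, and \eqref{eq:cap} gives, for the storage agent,
\begin{equation}\label{eq:drained}
v_{N-1}\le p_N\le\frac\zeta{8W\ld}.
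\end{equation}

If $Y=0$, only the storage agent consumes at the last step. By \eqref{eq:drained}, its demand is at most $C(N-1)/W^2<C'(N-1)$, so $\lambda_{N-1}^\ast=0$. If $Y=S$, then $C'=C$, and \eqref{eq:price}, \eqref{eq:base}, and \eqref{eq:drained} give
\[
(\lambda_{N-1}^\ast)^2C(N-1)\le Y^2+\zeta^2/64.
\]
That is, $\lambda_{N-1}^\ast\le\ld$.

\emph{(iv)} After rescaling, agent $i$ behaves like the original agent with weight $q_i/\varrho_i$ facing the prices $\bl/\varrho_i$. The derivation of \eqref{eq:band} and \eqref{eq:drained} used only market clearing and which prices vanish. It therefore applies to the weights $q_i/\varrho_i$, and again $\lambda_{N-1}^\ast=0$. If all $q_i\le K$, the earlier prices are at most $\ld$ by \eqref{eq:explicit} and \eqref{eq:early}.
\end{proof}

\subsection{The Main Theorem}
We use H{\aa}stad's theorem \cite{hastad}: for every $\xi>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a fraction $7/8+\xi$ of the clauses.

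\begin{theorem}\label{thm:main}
Let $n$, $d$, $m$, and $N$ be part of the input, and fix integers $W\ge9$ and $K\ge1$. In each item below, it is strongly NP-hard to decide which of the two alternatives holds, given that one does.
\begin{itemize}
\item[(a)] Either $5\delta_0$ is inadmissible, or $\delta^\ast=\infty$.

\item[(b)] Either $(10W)^6\delta_0$ is inadmissible, or all prices are at most $\ld/K$ for all $\bq>0$ and all supplies $C'\ge C/W$.

\item[(c)] (For $K\ge90^6$.) Either $90^6\delta_0$ is inadmissible, or $K\delta_0$ is admissible even when every agent may multiply its $\mathbf R_i$ by any positive number.
\end{itemize}
This holds even if all $\mathbf A_i$ are nilpotent, all $\mathbf R_i$ are diagonal, $\mathbf H_i=\mathbf I$, and $\alpha=\beta=1$.
\end{theorem}

\begin{proof}
A 3-CNF formula with $J\ge2$ clauses is a threshold formula with all $T_j=1$.

For (a), run the construction with $Y=S$, $K=1$, and $W=\max\{3,J\}$. If the formula is satisfiable, Lemma \ref{lem:main}(i) and (ii) show that $5\delta_0\ge1$ is inadmissible. Otherwise every assignment violates at least $1\ge J/W$ clauses, and part (iii) gives $\delta^\ast=\infty$.

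For (b) and (c), H{\aa}stad's theorem lets us assume that either the formula is satisfiable or every assignment violates at least $J/9$ clauses. Take $Y=0$. Parts (i)--(iii) with the given $W$ and $K$ prove (b). Parts (i), (ii), and (iv) with $W=9$ prove (c). In all cases the MAS can be written in unary in polynomial time.
\end{proof}

Part (b) shows that the difficulty does not come from prices that lie just below the threshold. Its constant, which we have not optimized, is independent of $K$.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that always returns an admissible limit returns at least $5\delta_0$ on every MAS with $\delta^\ast=\infty$. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves that $5\delta_0$ is admissible for every such MAS.
\end{corollary}

\begin{proof}
In the reduction for Theorem \ref{thm:main}(a), $\delta_0^2$ is an explicit rational number. Comparing the output of such an algorithm with $5\delta_0$ would decide satisfiability. Such certificates would be short proofs of unsatisfiability.
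\end{proof}

\section{Social Shaping for Scalar Agents}\label{sec:scalar}
This section shows that, for binary-coded data, hardness requires neither large dimensions nor a long horizon. Since $d=1$, the result also applies when the limit is imposed on general matrix state weights and the $\mathbf R_i$ are specified.

\begin{theorem}\label{thm:scalar}
Consider MAS with $N=3$ in which all agents have the same input weight and the same scalar dynamics
\[
x_i(t+1)=\tfrac12x_i(t)+u_i(t),\qquad x_i(0)=1.
\]
Given such a MAS, a limit $\delta$, and an integer $K\ge1$, all in binary, it is NP-hard to distinguish
\[
\bar\lambda^\ast(\delta)>\ld\quad\text{from}\quad\bar\lambda^\ast(K\delta)\le\ld/K.
\]
For every fixed $\xi\in(0,1)$, approximating $\delta^\ast$ for these MAS within a factor $2^{\ell^{1-\xi}}$ is NP-hard.
\end{theorem}

\begin{proof}
We reduce from the NP-complete Partition problem \cite{karp}. Given positive integers $s_1,\dots,s_n$ with even sum $2T$, it asks for a set $I$ with $s(I):=\sum_{i\in I}s_i=T$. Put
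\begin{gather*}
\delta=T,\quad\ld=3K^2T,\quad\varepsilon=\frac1{50T},\quad\kappa=\frac{\varepsilon^3}{8\ld},\\
H_i=s_i,\qquad R_i=r:=\frac\kappa{8n}\le\varepsilon^3,\\
C(0)=\frac{T-1/4}4,\quad C(1)=\frac{T-1/4}{16},\quad C(2)=\frac{\kappa^2}{64}.
\end{gather*}
Let $y_{i,t}=2^tx_i(t)$ and $f_{i,t}=-2^{t+1}u_i(t)$. Then $y_{i,0}=1$, and the LQR solution reads
\[
y_{i,t+1}=y_{i,t}-f_{i,t},\qquad f_{i,t}=\frac{P_{i,t+1}\,y_{i,t}}{r+\lambda_ts_i+P_{i,t+1}},
\]
with $q_i\le P_{i,t}\le2q_i$. Hence $f_{i,t}>0$ and $f_{i,0}+f_{i,1}<1$. The supply constraints bound $\sum_is_if_{i,t}^2$ by $T-1/4$ for $t=0,1$, and by $\kappa^2$ for $t=2$.

Suppose first that $s(I)=T$. Take $q_i=s_i$ for $i\in I$ and $q_i=\varepsilon^2s_i$ otherwise, so all $q_i\le\delta$. If $\lambda_0^\ast\le\varepsilon$, then $f_{i,0}\ge1-2\varepsilon$ on $I$. This violates the supply constraint, since $T(1-4\varepsilon)>T-1/4$. Thus $\lambda_0^\ast>\varepsilon$, which gives $y_{i,1}\ge1-2\varepsilon$ for $i\notin I$.

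If $\lambda_1^\ast\le\varepsilon^3$, these agents have $f_{i,1}\ge(1-2\varepsilon)^2$. This is again impossible, since $T(1-8\varepsilon)>T-1/4$. Thus $\lambda_1^\ast>\varepsilon^3$, and every $i\notin I$ satisfies
\[
y_{i,2}\ge\frac{(1-2\varepsilon)\varepsilon}{\varepsilon+2}\ge\frac\varepsilon4,\qquad\kappa\ge f_{i,2}\ge\frac\varepsilon4\cdot\frac{\varepsilon^2}{\lambda_2^\ast+1}.
\]
It follows that $\lambda_2^\ast\ge2\ld-1>\ld$.

For the converse, consider any $\bq$ with $\lambda_0^\ast,\lambda_1^\ast>0$. We claim that
\begin{equation}\label{eq:partition}
I=\{i:f_{i,0}\ge f_{i,1}\}\quad\text{satisfies}\quad s(I)=T.
\end{equation}
Let $\mu_i=\min\{f_{i,0},f_{i,1}\}$. Then
\[
2\mu_i^2\le2f_{i,0}f_{i,1}\le1-f_{i,0}^2-f_{i,1}^2.
\]
Both supply constraints bind, so $\sum_is_i\mu_i^2\le1/4$. Hence
\[
T-\tfrac14=\sum_is_if_{i,0}^2\le s(I)+\tfrac14,
\]
and $s(I)\ge T$ by integrality. Step $1$ gives the same bound for the complement of $I$, which proves \eqref{eq:partition}.

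If no partition exists, then for every $\bq$ some $t\in\{0,1\}$ has $\lambda_t^\ast=0$. By \eqref{eq:kkt}, for all $i$,
\[
p_i(3)=q_ix_i(3)\le p_i(t+1)=r|u_i(t)|\le r.
\]
Since $\rho\ge1$, \eqref{eq:price} gives $\lambda_2^\ast\le8r\sqrt n/\kappa\le1$. For $k=0,1$ and weights at most $KT$, \eqref{eq:explicit} and $n\le2T$ give
\[
\lambda_k^\ast\le\frac43KT\sqrt{\frac n{T-1/4}}\le3KT=\ld/K.
\]
This proves the first assertion.

The two cases have $\delta^\ast\le T$ and $\delta^\ast\ge KT$. For a Partition instance of length $\ell_0$, take $\log_2K=\ell_0^c$, where the integer $c$ satisfies $(c+1)(1-\xi)<c$. Then $\ell=O(\ell_0^{c+1})$, so $K>(2^{\ell^{1-\xi}})^2$ for large $\ell_0$. The stated approximation would therefore separate the cases.
\end{proof}

\section{Numerical Algorithm}\label{sec:alg}
Theorem \ref{thm:main} uses a long horizon, and Theorem \ref{thm:scalar} uses exponentially large numbers. This section shows that the problem is tractable, up to a price tolerance, when both features are absent. The method is the rounding and dynamic programming technique familiar from knapsack problems \cite{ibarra}. Its constants are chosen for simplicity of proof and are not practical.

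Let $\bar\delta>0$ be a search limit and $\tau>0$ a tolerance. Let $\Gamma\ge2$ be a given integer that bounds $n$, $N$, $\bar\delta$, $1/\tau$, $\|\bx(0)\|$, and all of
\[
\|\mathbf A_i^t\|\ (t\le N),\quad\|\mathbf B_i\|,\quad\|\mathbf R_i^{\pm1}\|,\quad\|\mathbf H_i^{\pm1}\|,\quad1/C(t).
\]
We say that a demand vector \emph{clears within $\eta$} at $\bl$ if its entry $t$ is at most $C(t)+\eta$ for all $t$, and at least $C(t)-\eta$ whenever $\lambda_t>0$. Note that \eqref{eq:lqr} also defines demands for $q_i=0$.

\begin{lemma}\label{lem:stable}
Let $\mathcal B=[0,\Gamma^{16}]^N\times[0,\bar\delta]^n$.
\begin{itemize}
\item[(i)] If $\bq\in(0,\bar\delta]^n$, then $(\bl^\ast(\bq),\bq)\in\mathcal B$.

\item[(ii)] On $\mathcal B$, each $D_t$ is at most $\Gamma^{17}$ and is $\Gamma^{27}$-Lipschitz in the maximum norm.

\item[(iii)] If $(\bl,\bq)\in\mathcal B$, $\bq>0$, and the demand at $(\bl,\bq)$ clears within $\eta\le1/(2\Gamma)$, then $\|\bl-\bl^\ast(\bq)\|_\infty\le\Gamma^{40}\eta$.
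\end{itemize}
\end{lemma}

\begin{proof}
Write the states of agent $i$ at steps $1,\dots,N$ as $\mathbf F_i+\mathbf G_i\bU_i$, where $\bU_i$ stacks its inputs. Then $\|\mathbf G_i\|\le\Gamma^3$ and $\sum_i\|\mathbf F_i\|^2\le\Gamma^6$. The minimizers of \eqref{eq:lqr}, stacked over all agents, solve $\bM\bU=-\mathbf w$. Here $\mathbf w$ has blocks $q_i\mathbf G_i^\top\mathbf F_i$, and $\bM$ is block diagonal with blocks
\[
q_i\mathbf G_i^\top\mathbf G_i+\mathrm{diag}_t(\mathbf R_i+\lambda_t\mathbf H_i).
\]
For all $\bl\ge0$ we have $\|\bM^{-1}\|\le\Gamma$ and $\|\mathbf w\|\le\Gamma^7$. Hence $\|\bU\|\le\Gamma^8$ and $D_t\le\Gamma^{17}$. At equilibrium,
\[
\lambda_t^\ast C(t)\le\bU^\top\bM\bU=-\mathbf w^\top\bU\le\Gamma^{15},
\]
which proves (i).

Moving $(\bl,\bq)$ by $h$ in the maximum norm changes $\bM$ by at most $\Gamma^7h$ and $\mathbf w$ by at most $\Gamma^6h$. It therefore changes $\bU$ by at most $\Gamma^{17}h$ and $D_t$ by at most $\Gamma^{27}h$. This proves (ii).

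For (iii), mark equilibrium quantities by a star, and put $\boldsymbol\Delta=\bl-\bl^\ast$ and $\mathbf E=\bU^\ast-\bU$. We may assume $\boldsymbol\Delta\ne0$. From $\bM\bU=\bM^\ast\bU^\ast$ we get
\begin{equation}\label{eq:resolvent}
(\bM-\bM^\ast)\bU^\ast=\bM\mathbf E,\quad(\bM-\bM^\ast)\bU=\bM^\ast\mathbf E.
\end{equation}
The clearing conditions give $\Delta_t(D_t^\ast-D_t)\le\eta|\Delta_t|$ for either sign of $\Delta_t$. Adding the identities \eqref{eq:resolvent} and multiplying by $\mathbf E^\top$, we obtain
\begin{align*}
2\Gamma^{-1}\|\mathbf E\|^2&\le\mathbf E^\top(\bM+\bM^\ast)\mathbf E\\
&=\sum_t\Delta_t(D_t^\ast-D_t)\le\Gamma\eta\|\boldsymbol\Delta\|_\infty.
\end{align*}
Choose $t$ with $|\Delta_t|=\|\boldsymbol\Delta\|_\infty$. One of $\lambda_t,\lambda_t^\ast$ is positive, so one of $D_t,D_t^\ast$ is at least $1/(2\Gamma)$. The corresponding left side in \eqref{eq:resolvent} has squared norm at least $\Delta_t^2/(2\Gamma^2)$. Since $\|\bM\|,\|\bM^\ast\|\le\Gamma^{18}$ on $\mathcal B$,
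\[
\|\boldsymbol\Delta\|_\infty^2\le2\Gamma^{38}\|\mathbf E\|^2\le\Gamma^{40}\eta\|\boldsymbol\Delta\|_\infty,
\]
as required.
\end{proof}

Set $h=\Gamma^{-71}$ and $\eta=\Gamma^{28}h$. \emph{Grid prices} are the multiples of $h$ in $[0,\Gamma^{16}]$. \emph{Grid weights} are the multiples of $\bar\delta h/\Gamma$ in $[0,\bar\delta]$. The \emph{rounded demand} of an agent is its consumption at each step, rounded down to a multiple of $h$.

\begin{algorithm}[h]
\For{each positive grid weight $\delta$, in increasing order}{
\For{each grid price vector $\bl$ with $\max_t\lambda_t>\ld+\tau/2$}{
$\mathcal Z\leftarrow\{0\}\subset\mathbb R^N$\;
\For{$i=1,\dots,n$}{
$\mathcal D_i\leftarrow$ rounded demand vectors of agent $i$ at $\bl$, over grid weights $q_i\le\delta$\;
$\mathcal Z\leftarrow\{\mathbf z+\mathbf y:\mathbf z\in\mathcal Z,\ \mathbf y\in\mathcal D_i\}$\;
}
\If{some vector in $\mathcal Z$ clears within $\eta$ at $\bl$}{\Return{$\delta$}}
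}
}
\Return{$\bar\delta$}
\caption{Grid-Based Social Shaping}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} runs in time $\Gamma^{O(N)}\ell^{O(1)}$. Its output satisfies
\begin{equation}\label{eq:guarantee}
\min\{\delta^\ast,\bar\delta\}\le\delta\le\bar\delta,\qquad\bar\lambda^\ast(\delta)\le\ld+\tau.
\end{equation}
\end{theorem}

\begin{proof}
There are $\Gamma^{O(N)}$ pairs $(\delta,\bl)$. By Lemma \ref{lem:stable}(ii), each set $\mathcal Z$ has at most $\Gamma^{O(N)}$ elements. Each demand is found from a rational linear system. This gives the running time. Note also that rounding the demands and moving $(\bl,\bq)$ by at most $h$ changes each total demand by at most $nh+\Gamma^{27}h\le\eta$.

Suppose the algorithm stops inside the loop, with a clearing vector generated by $(\bl,\bq)$. Raise any zero weights to the first positive grid weight. The true demand then clears within $2\eta$. By Lemma \ref{lem:stable}(iii), the equilibrium price is within $2\Gamma^{-3}\le\tau/2$ of $\bl$. So $\delta$ is inadmissible and $\delta\ge\delta^\ast$. Otherwise the output is $\bar\delta$.

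Now suppose some $\bq\in(0,\delta]^n$ produces a price above $\ld+\tau$. Round its equilibrium prices down to the grid, and replace each $q_i$ by the largest grid weight strictly below it. The rounded demand clears within $\eta$, and some price still exceeds $\ld+\tau/2$. The new weights are not all zero, because $C(t)>\eta$. The algorithm would therefore have stopped at a grid weight smaller than $\delta$, a contradiction.
\end{proof}

If $\tau<\ld$, running the algorithm with the threshold $\ld-\tau$ gives a limit that is admissible for $\ld$.

For the lower bound, we use ETH in the form given by the sparsification lemma \cite{ipz}: for some $\xi>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\xi\nu})$.

\begin{theorem}\label{thm:eth}
Under ETH, no algorithm achieves \eqref{eq:guarantee} in time $f(N)(\Gamma\ell)^{o(N)}$, for any function $f$.
\end{theorem}

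\begin{proof}
We pack clauses into digits, as in lower bounds for $k$-SUM \cite{pw}. Take a formula with $\nu$ clauses of three literals each, and add two fresh variables to every clause. The original clause is true exactly when these variables can be set so that three of the five literals are true.

Fix $k\le\nu$, and split the clauses into $k$ nonempty groups of size at most $g=\lceil\nu/k\rceil$. Within a group, number the clauses $c=0,1,\dots$, and form a list containing $6^c$ copies of each of the five literals of clause $c$. Its length is $w=5\sum_c6^c<6^g$. By uniqueness of base-$6$ expansions, all clauses of the group have exactly three true literals if and only if exactly $3w/5$ entries are true. Equivalently, at least $3w/5$ entries and at least $2w/5$ of their negations are true.

We obtain an equisatisfiable threshold formula with $J=2k$ and $W=\max\{6^g,2k\}$. Apply Lemma \ref{lem:main} with $Y=0$ and $K=2$. Run the assumed algorithm with the threshold $\ld/2$ and $\bar\delta=\tau=1$. If the formula is unsatisfiable, part (iii) applies because $J\le W$, and the output is $1$. If it is satisfiable, then $\bar\lambda^\ast(1)>\ld\ge\ld/2+1$, and the output is less than $1$.

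Here $N=6k$, and we can take $\Gamma\ell\le W^{O(1)}$ with an absolute constant in the exponent. The total time is thus $W^{O(1)}+f(6k)W^{o(k)}$. For any $\xi>0$, a large enough constant $k$ makes this $O(2^{\xi\nu})$, contradicting ETH.
\end{proof}

\section{Illustrative Example}\label{sec:example}
It is tempting to test a limit $\delta$ by giving every agent the weight $\delta$. This test can fail with only two agents.

\begin{example}
Take the MAS in the proof of Theorem \ref{thm:scalar} with $s_1=s_2=1$ and $K=10$. The agents are identical, and $\ld=300$.

If $q_1=q_2$, the set $I$ in \eqref{eq:partition} contains both agents or neither, so one of the first two prices vanishes. The bounds in that proof then show that every common weight up to $10$ gives prices of at most $30$. Yet the weights $(q_1,q_2)=(1,0.0004)$ give $\lambda_2^\ast\ge599$. The agent with the small weight is outbid early and carries unmet demand into the shortage. Increasing $K$ makes the discrepancy arbitrarily large.
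\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:concl}
We have determined the complexity of finite-horizon social shaping for state weights $q_i\mathbf I$ and specified input weights. A closed-form limit is always admissible, and unless $\mathrm P=\mathrm{NP}$ no efficient method can certify five times that limit on all systems that need no shaping. With binary-coded data, three steps and scalar agents already rule out even almost exponential approximation factors. For a fixed horizon and polynomially bounded $\Gamma$, the problem is solvable in polynomial time up to a price tolerance, with an exponent of optimal order under ETH.

These are worst-case results, and the hard systems have a severe shortage at the last step. Better methods may exist for slowly varying supplies. The case in which agents choose both weight matrices freely also remains open, since Theorem \ref{thm:main}(c) allows only a rescaling of $\mathbf R_i$.

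\end{document}
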